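# High-dimensional Fused Lasso Regression using Parallel Matrix-Vector Products: Near-Optimal Trade-offs between Rounds and Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much fused lasso regression (FLR) can gain from multiplying the design matrix $X$ by many vectors at once. An algorithm may form $N$ products with $X$ or $X^T$, arranged in $T$ rounds; other computation is not charged. We assume that $\|X\|_2^2\le L$ and that a bound $R$ on the penalty seminorm of a solution is known. For every weighted penalty graph on $p$ vertices and all $N\ge T\ge C\log(2N)$, the optimal worst-case objective error is $LR^2/(h_N^2T^3)$ for deterministic algorithms and $LR^2/(h_N^2NT^2)$ for randomized ones. Here $h_N$ is an $N$-way isoperimetric constant of the graph. Both formulas hold up to powers of $\log p$ and a constant factor in the index of $h$. In particular, while $N$ is below a small multiple of $p$, using $b$ products per round divides the number of rounds for the two-dimensional FLR by about $b^{1/3}$ with randomization, and by at most logarithmic factors without it. For a pure fusion penalty on a chain, the factors are about $b^{1/2}$ and $b^{1/4}$.

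**keywords:** fused lasso regression; parallel computation; oracle complexity; reweighting; sketching.

## 1 Introduction

Fused lasso regression (FLR; Tibshirani et al., 2005) estimates coefficients that are sparse and locally constant over a graph. Given $y\in\mathbb R^n$, $X\in\mathbb R^{n\times p}$ and an edge set $E$, it minimizes

$$
f(\beta)=\frac12\|y-X\beta\|_2^2+\lambda\|D\beta\|_1,\qquad
\|D\beta\|_1=\sum_{j=1}^p\alpha_j|\beta_j|+\sum_{(j,j')\in E}\omega_{jj'}|\beta_j-\beta_{j'}|. \tag{1}
$$

Here $\lambda>0$ and the weights are nonnegative. We write $d_1^T,\dots,d_m^T$ for the nonzero rows of $D$, where $1\le m\le p^2$, and $f^*$ for the minimum of $f$. A chain gives the *standard FLR*, a square lattice gives the *two-dimensional FLR*, and $D=I$ gives the lasso.

Yu et al. (2013) solve (1) by majorization-minimization (MM). On chains and lattices, each of their MM steps runs conjugate gradients with a reweighted graph Laplacian as the preconditioner. They obtain large gains from a graphics processing unit for the standard FLR, and leave parallelization of the two-dimensional FLR for future work. Their parallelism acts inside each linear operation, so the products with $X$ are still formed one after another. This raises a question that does not depend on the implementation: if many products can be formed simultaneously, how short can the sequence of dependent products be made?

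We use the following model. The algorithm knows $y,\lambda,D$ and two positive numbers $L,R$. An instance is *admissible* if $\|X\|_2^2\le L$ and some minimizer $\widehat\beta$ satisfies $\|D\widehat\beta\|_1\le R$. A *product* is a vector $Xv$ or $X^Tu$. In a *round*, the algorithm chooses several vectors and then receives their products. Arithmetic is exact, and computation that does not involve $X$ is free.

Let $\mathcal E^{\rm det}(N,T)$ be the infimum of the $\delta$ for which some deterministic algorithm, with at most $N$ products in at most $T$ rounds, achieves $f(\beta)-f^*\le\delta$ on every admissible instance. The worst case is over $n,X,y$ and $\lambda$. Define $\mathcal E^{\rm ran}(N,T)$ likewise for randomized algorithms that succeed with probability at least $2/3$.

The graph enters through the nondecreasing sequence

$$
h_k=\min_{A_1,\dots,A_k}\ \max_{i\le k}\frac{\|D\mathbf 1_{A_i}\|_1}{\sqrt{|A_i|}}, \tag{2}
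$$

where the $A_i$ are disjoint nonempty sets of vertices, and $h_k=\infty$ for $k>p$. We prove that, for $N\ge T\ge C\log(2N)$,

$$
\mathcal E^{\rm det}(N,T)\approx\frac{LR^2}{h_N^2\,T^3},\qquad
\mathcal E^{\rm ran}(N,T)\approx\frac{LR^2}{h_N^2\,N\,T^2}. \tag{3}
$$

The symbol $\approx$ hides powers of $\log p$ and a constant factor in the index of $h$. Theorems 1 and 2 are the precise statements.

Formula (3) separates two benefits of parallelism. The first is geometric: a batch can resolve the design on a coarse space of the graph, which accounts for $h_N$. The second is a further factor $N/T$, the average number of products per round, and only randomized algorithms can obtain it. All the batched products can be formed in two initial rounds. The lower bounds show that batching adaptively later gives essentially nothing more.

Section 2 reviews earlier results. Section 3 presents the algorithm and the upper bounds, and Section 4 the lower bounds. Section 5 treats the standard and two-dimensional FLR, and Section 6 concludes. Throughout, $\ell=1+\log p$, and $c,C$ are positive absolute constants that may change from line to line.

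## 2 Review of the existing results

### 2.1 Sequential methods

**Accelerated proximal gradient.** FISTA (Beck and Teboulle, 2009), and the algorithm of Liu et al. (2010) for the standard FLR, have error $O(L\|\widehat\beta\|_2^2/T^2)$ when started at zero.

**Faster rates over the $\ell_1$ ball.** Guzmán (2015) asked whether the exponent two can be improved when the feasible set is an $\ell_1$ ball and smoothness is Euclidean. Ouyang (2026) obtains $O(LR^2/T^3)$ for quadratics by learning the Hessian. Loginov et al. (2026) and Martínez-Rubio et al. (2026) treat general smooth convex functions. The former combine a level method with a bound on the movement of points in nested convex sets, and we follow this plan. For matrix games, Karmarkar et al. (2026a) obtain nearly optimal product counts by reusing a low-rank model of the matrix across subproblems. The case $D=I$, $N=T$ of (3) is therefore known. Our subject is the dependence on $N$ and $T$ separately.

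### 2.2 Parallel and randomized methods

**Sketching.** The iterative Hessian sketch of Pilanci and Wainwright (2016) replaces the Hessian by a random compression. It converges linearly once the sketch size exceeds a squared Gaussian width associated with the solution. We borrow the sketched metric, but allow the sketch to be smaller than this threshold. Karmarkar et al. (2026b) use randomization to reduce work and parallel depth for maximum-margin classification.

**Lower bounds.** Diakonikolas and Guzmán (2019) show that polynomially many parallel queries give essentially no speedup for several classes of general convex functions in high dimension. Their bounds concern local oracles and do not cover least squares with access to $X^T$. For linear systems, Nemirovsky (1992) treats deterministic algorithms, while Braverman et al. (2020) and Dereziński et al. (2026) treat randomized ones. These bounds count products. We need a bound on rounds that remains valid when the total number of products is a constant fraction of the dimension.

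### 2.3 Summary of the reviewed results

Table 1 compares the bounds. To our knowledge, matching bounds in both $N$ and $T$ were not available even for the lasso.

*Table 1: Objective error with $N$ products in $T$ rounds, omitting logarithms and constant factors.*

| Result | Penalty | Error | Matching lower bound |
|---|---|---|---|
| Accelerated proximal gradient | any | $L\Vert\widehat\beta\Vert_2^2/T^2$ | not for this class |
| Ouyang; Loginov et al. | $\ell_1$ ball | $LR^2/T^3$ | for $N=T$ |
| This paper, deterministic | any graph | $LR^2/(h_N^2T^3)$ | for $N\ge T$ |
| This paper, randomized, $T\ge C\log N$ | any graph | $LR^2/(h_N^2NT^2)$ | for $N\ge T$ |

## 3 A reweighting algorithm for the fused lasso problem

### 3.1 Coarse space

For positive weights $w$ with $\sum_iw_i=1$, let

$$M_w=\sum_{i=1}^m \frac{d_id_i^T}{w_i},$$

with eigenvalues $\mu_1(w)\le\dots\le\mu_p(w)$. Every preconditioner used by Yu et al. (2013) is a multiple of such a matrix. We first bound these eigenvalues uniformly in the weights, adapting the spectral partitioning argument of Lee et al. (2014).

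**Lemma 1.** *If $8k\le p$, then $\mu_{8k}(w)\ge c_0kh_k^2/\ell^2$ for every $w$, where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix A.1. ∎

A suitable choice of $w$, in the manner of Lewis (1978), now gives a coarse space outside which the problem resembles a lasso with short columns.

**Proposition 1.** *Suppose that $0<h_k<\infty$. There are a subspace $V_0\subset\mathbb R^p$ with $\dim V_0\le8k$ and vectors $a_1,\dots,a_m\in\mathbb R^p$, depending only on $D$ and $k$, such that*

$$
v-\sum_{i=1}^m(d_i^Tv)\,a_i\in V_0\quad\text{for all }v\in\mathbb R^p,\qquad \max_i\|a_i\|_2^2\le \frac{C\ell^3}{h_k^2}. \tag{4}
$$

*Proof.* See Appendix A.2. ∎

With the constant of (4), put $\sigma^2=C\ell^3LR^2/h_k^2$. Then $R\|Xa_i\|_2\le\sigma$ for all $i$. This is the only bound on $X$ used in the rest of this section.

### 3.2 Algorithm

The algorithm has three ingredients.

**A minorizing function.** We maintain a subspace $U\subset\mathbb R^n$ that contains $y$ and $XV_0$, and on which $X^T$ is known. Let $\Pi$ be the orthogonal projector onto $U$. Then $\Pi X$ is known, and so is

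$$
f_U(\beta)=\frac12\|y-\Pi X\beta\|_2^2+\lambda\|D\beta\|_1=f(\beta)-\frac12\|(I-\Pi)X\beta\|_2^2. \tag{5}
$$

This is an FLR objective with $\dim U$ observations. It increases with $U$ and agrees with $f$ whenever $X\beta\in U$. Adding $X\beta$ to $U$ costs the two products $X\beta$ and $X^TX\beta$, in two rounds.

**A sketch.** The randomized version computes $S=GX$ in one round, where $G$ has $C_0k$ rows and independent $N(0,1/(C_0k))$ entries. It sets $\tau=\sigma\sqrt{\ell/k}$. The deterministic version sets $S=0$ and $\tau=0$.

**Lemma 2.** *If the integer $C_0$ is a sufficiently large absolute constant, then in the randomized version, with probability at least $9/10$,*

$$
\big|\,\|Sv\|_2-\|Xv\|_2\big|\le\frac12\|Xv\|_2+\frac{\tau}{2R}\|Dv\|_1\quad\text{for all }v\in\mathbb R^p. \tag{6}
$$

*Proof.* See Appendix A.3. ∎

**Weights with memory.** The MM algorithm resets each weight to the current absolute difference plus a perturbation. We impose only $w_i\ge|d_i^T\beta|+\epsilon$, with $\epsilon=R/m$, and penalize changes of $w$. These weights are not normalized. For $\zeta=(\beta,w)$ and $\zeta'=(\beta',w')$, write $u_i=d_i^T\beta/w_i$ and $u_i'=d_i^T\beta'/w_i'$. Given $\rho>0$, define

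$$
B(\zeta',\zeta)=\sum_{i=1}^m\Big\{\frac{w_i'}2(u_i'-u_i)^2+w_i'\log\frac{w_i'}{w_i}-w_i'+w_i\Big\}+\frac{R\ell}{\rho^2}\|S(\beta'-\beta)\|_2^2. \tag{7}
$$

This is the Bregman divergence of the jointly convex function

$$\sum_i\Big\{\frac{(d_i^T\beta)^2}{2w_i}+w_i\log w_i\Big\}+\frac{R\ell}{\rho^2}\|S\beta\|_2^2.$$

Algorithm 1 places these ingredients in a level method (Lemaréchal et al., 1995; Lan, 2015).

---

**Algorithm 1.** Reweighted level method for the FLR, with tolerance $\delta$

1. Set $U=\operatorname{span}(y)+XV_0$. Compute $X^T$ on $U$, and compute $S$. This takes two rounds.
2. Let $\bar\beta$ minimize $f_U$ subject to $\|D\beta\|_1\le R$. Add $X\bar\beta$ to $U$ and set $\Delta=\sigma^2/2$.
3. While $\Delta>\delta$, carry out the following *phase*.
   - (a) Set $\beta^{(0)}=\bar\beta$, $w^{(0)}_i=|d_i^T\bar\beta|+\epsilon$, $F=f(\bar\beta)-\Delta/2$ and $\rho=3\sqrt\Delta+\tau$.
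   - (b) For $s=1,2,\dots$, carry out the following *step*.
     - Let $Q_s=\{\beta:\|D\beta\|_1\le R,\ \|S(\beta-\beta^{(0)})\|_2\le\rho,\ f_U(\beta)\le F\}$. If $Q_s$ is empty, go to (c).
     - Let $\zeta^{(s)}=(\beta^{(s)},w^{(s)})$ minimize $B(\zeta,\zeta^{(s-1)})$ subject to $\beta\in Q_s$ and $w_i\ge|d_i^T\beta|+\epsilon$ for all $i$.
     - Add $X\beta^{(s)}$ to $U$. Replace $\bar\beta$ by a minimizer of $f$ on the segment from $\bar\beta$ to $\beta^{(s)}$.
     - If $f(\bar\beta)\le F+\Delta/4$, go to (c).
   - (c) Replace $\Delta$ by $3\Delta/4$.
4. Return $\bar\beta$.

---

All subproblems are convex and involve only known matrices. Their minima are attained: they depend on $\beta$ only through $(D\beta,\Pi X\beta,S\beta)$, and each has compact sublevel sets in those of these variables that it involves, together with $w$.

### 3.3 Convergence

Fix a phase and write $v_s=\beta^{(s)}-\beta^{(s-1)}$. The weights turn out to be increasing up to a constant factor, while their sum grows only logarithmically, as in online covering (Buchbinder and Naor, 2009). Hence one weight vector controls all the steps of the phase.

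**Lemma 3.** *After $t$ completed steps of a phase,*

$$
\sum_{i=1}^m\Big\{\sum_{s=1}^t(d_i^Tv_s)^2\Big\}^{1/2}\le47R\ell,\qquad \sum_{s=1}^t\|Sv_s\|_2^2\le11\rho^2.
$$

*Proof.* See Appendix A.4. ∎

Let $\Pi_s$ be the projector at the beginning of step $s$. Since $X\beta^{(s-1)}\in U$ at that time, the error of the model at the new point is

$$\eta_s=\|(I-\Pi_s)X\beta^{(s)}\|_2=\|(I-\Pi_s)Xv_s\|_2.$$

**Lemma 4.** *Let $t\ge4$ be even. If $t$ steps have been completed and $f(\bar\beta)>F+\Delta/4$, then more than $t/2$ of them satisfy $\eta_s^2>t\Delta/16$.*

*Proof.* See Appendix A.5. ∎

A long phase thus needs many large model errors, which Lemma 3 rules out.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for every $D$ as in (1). Let $N\ge T\ge C$ and $k=\lfloor cN\rfloor$, and suppose that $h_k>0$. Then*

$$\mathcal E^{\rm det}(N,T)\le C\ell^5\,\frac{LR^2}{h_k^2\,T^3}.$$

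*If in addition $T\ge C\log N$, then*

$$\mathcal E^{\rm ran}(N,T)\le C\ell^6\,\frac{LR^2}{h_k^2\,N\,T^2}.$$

*Proof.* If $k>p$, one round reads all of $X$ and the error is zero. Otherwise run Algorithm 1, and abort it if it needs more than $\lfloor T/4\rfloor-1$ steps. Line 1 uses at most $(C_0+16)k+1\le N/2$ products when $c$ is small. The remainder uses at most $T/2$ products and rounds. The budget is therefore respected. In the randomized version, we work on the event (6).

*Correctness.* We show that $f(\bar\beta)-f^*\le\Delta$ whenever the condition in line 3 is tested. In line 2 we have $f_U(\bar\beta)\le f_U(\widehat\beta)\le f^*$, and (4) gives $\|(I-\Pi)X\bar\beta\|_2\le\sigma$. By (5), the claim holds initially.

Suppose it holds at the beginning of a phase. Optimality of $\widehat\beta$ gives

$$\tfrac12\|X(\beta^{(0)}-\widehat\beta)\|_2^2\le f(\beta^{(0)})-f^*\le\Delta.$$

Also $\|D(\beta^{(0)}-\widehat\beta)\|_1\le2R$. Hence $\|S(\widehat\beta-\beta^{(0)})\|_2\le\rho$, by (6) or because $S=0$. If the phase ends with $Q_s$ empty, then $f^*\ge f_U(\widehat\beta)>F$, so the error is at most $\Delta/2$. If it ends in the other way, the objective has decreased by at least $\Delta/4$. In both cases the new error is at most $3\Delta/4$.

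*Deterministic version.* Let $q_s$ be the unit vector along $(I-\Pi_s)Xv_s$, or zero if $\eta_s=0$. The $q_s$ are orthogonal to one another and to $XV_0$. By (4), the Cauchy–Schwarz and Bessel inequalities, and Lemma 3,

$$
\sum_s\eta_s=\sum_i\sum_s(d_i^Tv_s)\,q_s^TXa_i\le\sum_i\|Xa_i\|_2\Big\{\sum_s(d_i^Tv_s)^2\Big\}^{1/2}\le47\sigma\ell .
$$

Under the hypothesis of Lemma 4, the left side exceeds $(t/2)\sqrt{t\Delta/16}$. Since $\Delta\le\sigma^2$, a phase has at most $C(\sigma^2\ell^2/\Delta)^{1/3}$ steps. Summing over the phases gives at most $C(\sigma^2\ell^2/\delta)^{1/3}$ steps. This is within the budget when $\delta$ is a large constant times $\sigma^2\ell^2/T^3$.

*Randomized version.* Minkowski's inequality and Lemma 3 give $\sum_s\|Dv_s\|_1^2\le(47R\ell)^2$. By (6),

$$\eta_s\le\|Xv_s\|_2\le2\|Sv_s\|_2+\tau\|Dv_s\|_1/R.$$

Consequently $\sum_s\eta_s^2\le C(\Delta+\tau^2\ell^2)$. Under the hypothesis of Lemma 4, this sum exceeds $t^2\Delta/32$. Thus a phase has at most $C(1+\tau\ell/\sqrt\Delta)$ steps.

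Take $\delta=C'\tau^2\ell^2/T^2=C'\sigma^2\ell^3/(kT^2)$ with $C'\ge1$. Then $\sigma^2/\delta\le N^3$, so there are at most $C\log N$ phases and at most $C\log N+CT/\sqrt{C'}$ steps. This is within the budget when $C'$ and $T/\log N$ are large enough.

Substituting the value of $\sigma^2$ gives both bounds. ∎

For the lasso, we may take $V_0=\{0\}$ and let the $a_i$ be the coordinate vectors. Then $L$ can be replaced by a bound on the squared column norms of $X$, and the logarithmic factors become $\ell^2$ and $\ell^3$.

## 4 Limits of parallelization

We first prove lower bounds for linear systems. Call a pair $(X_0,y_0)$ *feasible* if $\|X_0\|_2\le1$ and $X_0z^\circ=y_0$ for some $z^\circ$ with $\|z^\circ\|_1\le1$.

**Proposition 2.** *There are an integer $C_1$ and a number $c_1>0$, both absolute, with the following property. Let $N\ge T\ge1$ and $q=C_1N$. Consider algorithms that receive $y_0$, form at most $N$ products with $X_0$ or $X_0^T$ in at most $T$ rounds, and return $z\in\mathbb R^q$.*

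*(i) For every deterministic algorithm there is a feasible pair on which $\|X_0z-y_0\|_2^2\ge c_1/T^3$.*

*(ii) There is a random pair such that, for every randomized algorithm, with probability at least $4/5$ the pair is feasible and $\|X_0z-y_0\|_2^2\ge c_1/(NT^2)$.*

*Proof.* See Appendices A.6 and A.7. ∎

In part (i), an adversary hides a chain of directions that are close to coordinate vectors. In part (ii), the matrix is built from a random unitary matrix. Outside an event of small probability, each round moves the posterior mean of the solution by a bounded amount in mean square, however the products are divided among the rounds.

Let $h_k'\ge h_k$ be defined as in (2), with the further requirement that no edge joins two different sets.

**Theorem 2.** *There are an integer $C$ and a number $c>0$, both absolute, such that the following holds for every $D$ as in (1). Let $N\ge T\ge1$ and $k=CN$, and suppose that $0<h_k<\infty$. Then*

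$$
\mathcal E^{\rm det}(N,T)\ge c\,\frac{LR^2}{h_k^2\,T^3},\qquad
\mathcal E^{\rm ran}(N,T)\ge c\,\frac{LR^2}{h_k^2\,N\,T^2}.
$$

*Each bound remains valid when $\lambda$ is fixed, provided that $\lambda R$ is at most that bound. If $h_k'<\infty$ and $h_k$ is replaced by $h_k'$, the bounds are valid for every fixed $\lambda>0$.*

*Proof.* Take $k=2q$, and let $\delta$ denote the bound being proved. Choose $q$ of the sets attaining $h_k$, and let $\Psi$ have the orthonormal columns $\mathbf 1_{A_i}/\sqrt{|A_i|}$. Then $\|D\Psi z\|_1\le h_k\|z\|_1$. Put

$$r=R/h_k,\qquad X=\sqrt L\,X_0\Psi^T,\qquad y=\sqrt L\,r\,y_0.$$

If $(X_0,y_0)$ is feasible, then $\beta^\circ=r\Psi z^\circ$ fits $y$ exactly and $\|D\beta^\circ\|_1\le R$. Hence $\lambda\|D\widehat\beta\|_1\le f^*\le\lambda R$, and the instance is admissible.

Each product with $X$ or $X^T$ can be simulated by one product with $X_0$ or $X_0^T$. If the FLR algorithm returns $\beta$, apply Proposition 2 to $z=\Psi^T\beta/r$. For small $c$ it gives

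$$f(\beta)\ge\tfrac12Lr^2\|X_0z-y_0\|_2^2\ge3\delta.$$

When $\lambda R\le\delta$, the error is at least $2\delta$. In the randomized case, the instance is admissible and the algorithm fails with joint probability at least $4/5$. So it fails with probability greater than $1/3$ on some admissible instance.

For the last assertion, build $\Psi$ from all $2q$ sets attaining $h'_k$ and take $r=R/(2h_k')$. Replace $(X_0,y_0)$ by $([X_0,-X_0]/2,\,y_0/2)$, and $z^\circ$ by the vector of its positive and negative parts. Now $z^\circ\ge0$, $\|X\|_2^2\le L/2$ and $\|D\beta^\circ\|_1\le R/2$.

Let $g=D^T\operatorname{sign}(D\Psi\mathbf 1)$. Then $g^T\beta\le\|D\beta\|_1$ for all $\beta$. Equality holds at $\beta^\circ$, because each row of $D\Psi$ has at most one nonzero entry. Append one observation with covariates $\kappa g$ and response $\lambda/\kappa$, where $\kappa>0$. This observation does not depend on $X_0$. Up to an additive constant, the objective becomes

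$$
\tfrac12\|X(\beta-\beta^\circ)\|_2^2+\lambda\big(\|D\beta\|_1-g^T\beta\big)+\tfrac12\kappa^2(g^T\beta)^2 .
$$

All three terms are nonnegative, and their sum at $\beta^\circ$ is at most $\kappa^2R^2/8$. A minimizer therefore satisfies $|g^T\widehat\beta|\le R/2$ and $\|D\widehat\beta\|_1\le R/2+\kappa^2R^2/(8\lambda)$. For small $\kappa$ the enlarged instance is admissible and $\kappa^2R^2/8\le\delta$. For small $c$, the first term at the output is again at least $3\delta$. ∎

## 5 Examples

Suppose that the machine forms at most $b$ products per round, so that $N=bT$. The initial products of Algorithm 1 can be spread over $O(T)$ such rounds. Thus Theorems 1 and 2 also determine the number of rounds in this setting. Below, the edges have unit weight and $\alpha_j=\alpha$ for all $j$. In the notation of Yu et al. (2013), $\lambda=\lambda_2$ and $\alpha=\lambda_1/\lambda_2$.

### 5.1 Standard FLR

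Let $2\le k\le p/2$. Among $k$ disjoint nonempty subsets of a chain, one has size $s\le p/k$, and its ratio in (2) is at least $\alpha\sqrt s+1/\sqrt s$. Conversely, there are $k$ mutually nonadjacent intervals of length

$$s=\max\big\{1,\lfloor\min(p/(2k),1/\alpha)\rfloor\big\},$$

each with ratio at most $\alpha\sqrt s+2/\sqrt s$. Therefore

$$h_k^2\asymp (h_k')^2\asymp k/p+\alpha+\alpha^2.$$

### 5.2 Two-dimensional FLR

In a square lattice, a set $A$ with $|A|\le p/2$ has at least $\min(2\sqrt{|A|},\sqrt p)\ge\sqrt{2|A|}$ boundary edges (Bollobás and Leader, 1991). The vertices of one checkerboard color form mutually nonadjacent singletons. Hence

$$\alpha+\sqrt2\le h_k\le h_k'\le\alpha+4\qquad(2\le k\le p/2).$$

So $h_k$ does not grow, and any polynomial speedup must come from randomization.

Table 2 gives the resulting numbers of rounds. Since $h_k\asymp h_k'$ in these examples, the entries are sharp for each fixed $\lambda$.

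*Table 2: Optimal number of rounds $T$ for error $\delta$, up to powers of $\log p$. Here $\chi=LR^2/\delta$, and the range is $C\log p\le T\le cp/b$.*

| Problem | Deterministic | Randomized |
|---|---|---|
| Standard FLR, $\alpha=0$ | $(p\chi)^{1/4}/b^{1/4}$ | $(p\chi)^{1/4}/b^{1/2}$ |
| Standard FLR, $\alpha=1$ | $\chi^{1/3}$ | $\chi^{1/3}/b^{1/3}$ |
| Two-dimensional FLR, $0\le\alpha\le1$ | $\chi^{1/3}$ | $\chi^{1/3}/b^{1/3}$ |
| Lasso | $\chi^{1/3}$ | $\chi^{1/3}/b^{1/3}$ |

## 6 Conclusion

We have determined the trade-off between rounds and matrix-vector products for the FLR on every weighted graph, up to logarithmic factors and a constant factor in the number of products. One isoperimetric sequence governs both deterministic and randomized algorithms, and randomization reduces the error by the average batch size.

The results concern access to the design matrix. They are most relevant when a product with $X$, or the communication that accompanies it, dominates the cost. We have assumed exact solutions of the convex subproblems, and we claim no bound on total running time. Making those subproblems cheap, removing the logarithms, and settling the randomized case with fewer than $C\log N$ rounds remain open.

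## A Proofs

Unsubscripted norms are Euclidean norms for vectors and spectral norms for matrices.

### A.1 Proof of Lemma 1

Let the columns of $\Phi\in\mathbb R^{p\times8k}$ be orthonormal eigenvectors for the $8k$ smallest eigenvalues of $M_w$. Write $\varphi_j$ for its rows and $r_j=\|\varphi_j\|$. Then $\sum_jr_j^2=8k$, and $\sum_j\langle x,\varphi_j\rangle^2=1$ for every unit vector $x$. By the Cauchy–Schwarz inequality,

$$
\Sigma:=\sum_i\|\Phi^Td_i\|\le\{\operatorname{tr}(\Phi^TM_w\Phi)\}^{1/2}\le\{8k\mu_{8k}(w)\}^{1/2}.
$$

On the vertices with $r_j>0$, put $\operatorname{dist}(j,j')=\|\varphi_j/r_j-\varphi_{j'}/r_{j'}\|$. We use the following theorem of Bartal (1996): a pseudometric space with at most $p$ points has a random partition into clusters of diameter at most $1/2$, in which any two points are separated with probability at most $C\ell$ times their distance.

Call $\sum_{j\in A}r_j^2$ the mass of $A$. If $x=\varphi_{j'}/r_{j'}$ for one member $j'$ of a cluster, then $\langle x,\varphi_j\rangle\ge7r_j/8$ throughout that cluster. So every cluster has mass less than $2$. Merge clusters greedily into groups of mass in $[1,3)$, discarding a remainder of mass less than $1$. There are more than $(8k-1)/3\ge2k$ groups. For each group $A$, let $\psi_A$ equal $r_j$ on $A$ and zero elsewhere, so that $\|\psi_A\|\ge1$.

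A vertex row $d_i$ contributes at most $\|\Phi^Td_i\|$ to $\sum_A\|D\psi_A\|_1$. For an edge with $r_j\ge r_{j'}$,

$$
\sum_A|\psi_A(j)-\psi_A(j')|\le r_j-r_{j'}+2r_{j'}\mathbf 1\{j,j'\text{ are separated}\}.
$$

When $r_{j'}>0$, we have

$$\|\varphi_j-\varphi_{j'}\|^2=(r_j-r_{j'})^2+r_jr_{j'}\operatorname{dist}(j,j')^2.$$

In all cases, the expected contribution of an edge row is thus at most $C\ell\|\Phi^Td_i\|$. Hence some partition has $\sum_A\|D\psi_A\|_1\le C\ell\Sigma$, and $k$ of its groups satisfy $\|D\psi_A\|_1\le C\ell\Sigma/k$.

For a nonnegative vector $\psi$,

$$
\|D\psi\|_1=\int_0^\infty\|D\mathbf 1_{\{\psi>t\}}\|_1\,dt,\qquad \|\psi\|\le\int_0^\infty|\{\psi>t\}|^{1/2}\,dt .
$$

Each of the $k$ groups therefore contains a nonempty set whose ratio in (2) is at most $C\ell\Sigma/k$. It follows that $h_k^2\le C\ell^2\mu_{8k}(w)/k$. ∎

### A.2 Proof of Proposition 1

Put $\theta=c_0kh_k^2/\ell^2$. Applying Lemma 1 to the multiples of $k$, and using the monotonicity of $h$, gives

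$$\mu_j(w)\ge\lfloor j/(8k)\rfloor\,\theta\quad\text{for all }j\text{ and }w. \tag{8}$$

Below, inverses, traces and determinants are taken on the row space of $D$, where $M_w$ is invertible. On the open simplex, consider

$$\log\det(I+\theta M_w^{-1})+\frac1m\sum_i\log w_i.$$

The first term is bounded because $M_w\succeq D^TD$, and the second tends to $-\infty$ at the boundary. So a maximizer $w$ exists. Write $M=M_w$. There is a Lagrange multiplier $\nu$ such that

$$
\frac{\theta}{w_i^2}\,d_i^TM^{-1}(M+\theta I)^{-1}d_i+\frac1{mw_i}=\nu\quad\text{for all }i. \tag{9}
$$

Multiply by $w_i$ and sum. By (8),

$$\nu=1+\theta\operatorname{tr}(M+\theta I)^{-1}\le1+8k\ell.$$

Let $Q$ be the spectral projector of $M$ onto the eigenvalues that are at least $\theta$. Set $V_0=\ker Q\subset\mathbb R^p$ and $a_i=QM^{-1}d_i/w_i$. Then $\dim V_0\le8k$ by (8), and

$$\sum_i(d_i^Tv)a_i=QM^{-1}Mv=Qv.$$

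This is the first part of (4). Finally, $QM^{-2}\preceq2M^{-1}(M+\theta I)^{-1}$, so (9) gives $\|a_i\|^2\le2\nu/\theta\le C\ell^3/h_k^2$. ∎

### A.3 Proof of Lemma 2

Let $g$ be a standard Gaussian vector. The matrix deviation inequality of Liaw et al. (2017) states that, for every bounded $\mathcal T\subset\mathbb R^n$,

$$
\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|-\|x\|\big|\le \frac{C}{\sqrt{C_0k}}\,\mathbb E\sup_{x\in\mathcal T}|g^Tx| .
$$

Take $\mathcal T=\{Xv:\|Xv\|+\tau\|Dv\|_1/R\le1\}$, and let $\Pi_0$ project onto $XV_0$. By (4),

$$Xv=\Pi_0Xv+\sum_i(d_i^Tv)(I-\Pi_0)Xa_i.$$

Since $\log(2m)\le2\ell$, this gives

$$
\mathbb E\sup_{x\in\mathcal T}|g^Tx|\le\sqrt{8k}+\frac{\sigma}{\tau}\sqrt{2\log(2m)}\le5\sqrt k.
$$

For large $C_0$, Markov's inequality bounds the deviation on $\mathcal T$ by $1/2$ with probability at least $9/10$. Homogeneity yields (6). ∎

### A.4 Proof of Lemma 3

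The sets $Q_s$ decrease with $s$. Hence the point $\zeta^*=(\beta^{(t)},w^*)$, with $w_i^*=|d_i^T\beta^{(t)}|+\epsilon$, is feasible in every step $s\le t$. The optimality condition for $\zeta^{(s)}$ and the three-point identity for Bregman divergences give

$$B(\zeta^*,\zeta^{(s)})+B(\zeta^{(s)},\zeta^{(s-1)})\le B(\zeta^*,\zeta^{(s-1)}).$$

Both $w^*$ and $w^{(0)}$ have sum at most $2R$. Moreover, $w_i^*/w_i^{(0)}\le m+1$, and all the ratios $u_i$ lie in $[-1,1]$. Summing over $s$, we obtain

$$
\begin{aligned}
B(\zeta^*,\zeta^{(t)})+\sum_{s=1}^tB(\zeta^{(s)},\zeta^{(s-1)})&\le B(\zeta^*,\zeta^{(0)})\\
&\le4R+2R\log(m+1)+2R+R\ell\le11R\ell.
\end{aligned} \tag{10}
$$

Every term of (7) is nonnegative, so the second assertion follows.

The inequality $a\log(a/b)-a+b\ge b/2-a\log2$, applied to $B(\zeta^*,\zeta^{(t)})$, gives

$$\sum_iw_i^{(t)}\le22R\ell+4R\log2\le25R\ell.$$

Increasing a weight preserves feasibility. The derivative of $B(\cdot,\zeta^{(s-1)})$ in $w_i$ is therefore nonnegative at $\zeta^{(s)}$. This says that

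$$\log w_i^{(s)}-\tfrac12(u_i^{(s)})^2\ge\log w_i^{(s-1)}-\tfrac12(u_i^{(s-1)})^2 .$$

Consequently $w_i^{(s)}\le e^{1/2}w_i^{(t)}\le\bar w_i:=2w_i^{(t)}$ for $0\le s\le t$.

Consider one coordinate, with consecutive values $(u,w)$ and $(u',w')$. Its increment is $d_i^Tv_s=w'(u'-u)+u(w'-w)$. Also

$$w'\log(w'/w)-w'+w\ge\frac{(w'-w)^2}{2\max(w,w')}.$$

It follows that $(d_i^Tv_s)^2/\bar w_i$ is at most four times the $i$th term of (7). By (10), $\sum_{i,s}(d_i^Tv_s)^2/\bar w_i\le44R\ell$. Since $\sum_i\bar w_i\le50R\ell$, the Cauchy–Schwarz inequality gives the first assertion. ∎

### A.5 Proof of Lemma 4

Let $g_s$ be the value of $f(\bar\beta)-F$ after step $s$. Then $\Delta/2=g_0\ge g_1\ge\dots\ge g_t>\Delta/4$. At the beginning of step $s$ we have $X\bar\beta\in U$, and the new point satisfies $f_U(\beta^{(s)})\le F$. Convexity of $f_U$ and (5) give, for every $a\in[0,1]$,

$$g_s\le(1-a)g_{s-1}+\tfrac12a^2\eta_s^2 .$$

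If $\eta_s^2\le t\Delta/16$, the choice $a=4/t$ yields $g_s\le g_{s-1}-\Delta/(2t)$. If there were $t/2$ such steps, then $g_t\le\Delta/4$, a contradiction. ∎

### A.6 Proof of Proposition 2(i)

We modify the classical resisting oracle (Nemirovsky, 1992) so that the solution is sparse. Assume $q\ge128N$, and put $J=T+1$ and $n=N+J$. We construct orthonormal vectors $u_1,\dots,u_J\in\mathbb R^n$ and $v_1,\dots,v_J\in\mathbb R^q$. With $v_0=0$, set

$$X_0=\frac12\sum_{t=1}^Ju_t(v_t-v_{t-1})^T,\qquad y_0=\frac{u_1}{4J}.$$

Then $\|X_0\|\le1$.

Fix $u_1$ in advance. After seeing the queries of round $t$, choose $v_t$ orthogonal to all vectors submitted to $X_0$ so far, and $u_{t+1}$ orthogonal to all vectors submitted to $X_0^T$ so far. The answers in round $t$ then depend only on $u_1,\dots,u_t$ and $v_1,\dots,v_t$, so they are consistent with all later choices. Finally, choose $v_J$ orthogonal to all vectors submitted to $X_0$ and to the output $z$.

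Put $z_0=1/(2J)$ and $z_t=v_t^Tz$. Since $z_J=0$,

$$\|X_0z-y_0\|^2=\frac14\sum_{t=1}^J(z_t-z_{t-1})^2\ge\frac1{16J^3}.$$

It remains to choose the $v_t$ so that the pair is feasible. Along with $v_t$, we construct an index $j_t$ and a vector $b_t$ supported on $\{j_1,\dots,j_t\}$, such that $\|b_t\|\le2$ and $v_s^Tb_t=\mathbf 1\{s=t\}$ for all $s$.

Let $P_t$ project onto the span of the vectors to which $v_t$ must be orthogonal, including $v_1,\dots,v_{t-1}$, together with the coordinate vectors $e_{j_1},\dots,e_{j_{t-1}}$. Its rank is at most $N+1+2T\le4N$. Therefore

$$
\sum_{j=1}^q\Big\{\|P_te_j\|^2+\Big\|\sum_{s<t}(v_s^Te_j)b_s\Big\|^2\Big\}\le4N+\sum_{s<t}\|b_s\|^2\le8N .
$$

Choose $j_t$ whose term is at most $1/16$, and set

$$
v_t=\pm\frac{(I-P_t)e_{j_t}}{\|(I-P_t)e_{j_t}\|},\qquad b_t=\frac{e_{j_t}-\sum_{s<t}(v_s^Te_{j_t})b_s}{v_t^Te_{j_t}} .
$$

The vector $v_t$ vanishes on $j_1,\dots,j_{t-1}$, so $v_t^Tb_s=0$ for $s<t$. The formula for $b_t$ then gives $v_s^Tb_t=\mathbf 1\{s=t\}$ for $s\le t$. Moreover, $\|b_t\|\le(5/4)/(\sqrt{15}/4)<2$.

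Choose the sign so that $b_t^T(b_1+\dots+b_{t-1})\le0$. Then $b=\sum_tb_t$ has $\|b\|^2\le4J$ and at most $J$ nonzero entries, so $\|b\|_1\le2J$. The vector $z^\circ=b/(2J)$ satisfies $X_0z^\circ=y_0$ and $\|z^\circ\|_1\le1$. ∎

### A.7 Proof of Proposition 2(ii)

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $C_1$ be even and identify $\mathbb R^q$ with $\mathbb C^\nu$, where $\nu=q/2\ge64N$. The real transpose becomes the conjugate transpose.

Let $O$ be a Haar-distributed unitary matrix of order $\nu$, let $e$ be a fixed unit vector, and let $\gamma\in(0,1)$ be chosen later. We study the system $(I-\gamma O)z=e$ and rescale at the end. Its solution is $z^*=H_\infty e$, where $H_\infty=(I-\gamma O)^{-1}$. Products with the matrix or its adjoint are equivalent to products with $O$ or $O^*$.

**Revealing the matrix.** At any time, $O$ is known on a subspace $V$. Let $P$ and $P'$ project onto $V^\perp$ and $(OV)^\perp$. A *forward step* chooses a unit vector $a\in V^\perp$ and reveals $u=Oa$. A *backward step* chooses a unit vector $u\in(OV)^\perp$ and reveals $a=O^*u$.

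Given the past, $O$ is a uniformly random isometry from $V^\perp$ onto $(OV)^\perp$. This follows by induction, because conditioning a Haar matrix on one row or column leaves a Haar isometry between the orthogonal complements. Dereziński et al. (2026) use the one-sided form of this fact. In particular, each revealed vector is uniform on the relevant unit sphere.

Split each round into a forward batch and a backward batch, and treat the output as one more forward batch. A batch consists of steps along an orthonormal basis of a subspace that is determined at its beginning. There are at most $2T+1$ batches and $N+1$ steps, so every sphere lies in a space of complex dimension at least $\nu/2$.

Define $H=(I-\gamma O(I-P))^{-1}$, which is known from the past. A step that establishes $Oa=u$ changes it to

$$H^+=H+\frac{\gamma\,Hu\,a^*H}{1-\gamma\,a^*Hu}. \tag{11}$$

**Claim 1.** *The process $H$ is a martingale, and $\|\gamma PHP'\|\le1$. The processes $\phi=\|PHe\|^2$ and $\psi=\|HP'\|_F^2/\nu$ are nonnegative supermartingales starting at $1$.*

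*Proof.* The conditional law of $OP$ is invariant under multiplication by a complex number of modulus one. The function

$$\xi\mapsto(I-\gamma O(I-P)-\xi\gamma OP)^{-1}$$

is analytic on a neighborhood of the closed unit disc. Its mean value property gives $\mathbb E[H_\infty\mid\text{past}]=H$.

For any $x$, we have $Hx-x=\gamma O(I-P)Hx$. Taking squared norms gives

$$(1-\gamma^2)\|Hx\|^2+\gamma^2\|PHx\|^2=2\operatorname{Re}(x^*Hx)-\|x\|^2. \tag{12}$$

For fixed $x$, the right side is a martingale and $\|Hx\|^2$ is a submartingale. So $\|PHx\|^2$ is a supermartingale. The same argument applies to $H^*=(I-\gamma O^*(I-P'))^{-1}$. Summing $\|P'H^*x\|^2$ over an orthonormal basis proves the assertion for $\psi$.

If $x\in(OV)^\perp$, then $x^*Hx=\|x\|^2$, and (12) gives $\|\gamma PHx\|\le\|x\|$. ∎

**Claim 2.** *Let $\xi$ be uniform on the unit sphere of $\mathbb C^r$, where $r\ge\nu/2$. For every linear map $M$ and every vector $g$ with $\|g\|\le1$,*

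$$\mathbb E\frac{\|M\xi\|^2}{(1-|g^*\xi|)^2}\le\frac{16\|M\|_F^2}{\nu}.$$

*Proof.* We have

$$\mathbb E\|M\xi\|^4=\frac{\|M\|_F^4+\|M^*M\|_F^2}{r(r+1)}\le\frac{2\|M\|_F^4}{r^2}.$$

Since $|\xi_1|^2$ has the ${\rm Beta}(1,r-1)$ law,

$$\mathbb E(1-|g^*\xi|)^{-4}\le16\,\mathbb E(1-|\xi_1|^2)^{-4}=\frac{16(r-1)}{r-5}\le32.$$

Apply the Cauchy–Schwarz inequality. ∎

**Claim 3.** *There is an absolute constant $C_2\ge1$, independent of $\gamma$, such that the final value of $He$ satisfies $\|He\|^2\le C_2T$ with probability at least $9/10$.*

*Proof.* Stop the martingale $He$ as soon as $\phi$ or $\psi$ exceeds $40$. By the maximal inequality for nonnegative supermartingales, this happens with probability at most $1/20$. We bound the expected sum of squared increments of the stopped martingale in each batch.

*Forward batch.* Choose the basis $a_1,\dots,a_b$ so that $a_1,\dots,a_{b-1}$ are orthogonal to the current $He$. By (11), the first $b-1$ steps leave $He$ unchanged. In the last step, $|a_b^*He|^2\le\phi$. By Claim 1, the functional $u\mapsto\gamma a_b^*Hu$ has norm at most one on $(OV)^\perp$. Claim 2 bounds the conditional second moment of the increment by $16\phi\psi$. The batch thus contributes at most $16\cdot40^2$.

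*Backward batch.* Let the basis be $u_1,\dots,u_b$, and use the subscript $i$ for values after $i$ steps of the batch. By (11) and Claims 1 and 2, every $x$ known at the beginning of the batch satisfies

$$
\mathbb E_{i-1}\|H_ix-H_{i-1}x\|^2\le\frac{16}{\nu}\|H_{i-1}u_i\|^2\,\|\gamma P_{i-1}H_{i-1}x\|^2. \tag{13}
$$

For $x=u_j$ with $j>i$, the last factor is at most one by Claim 1. Put $Z_i=\sum_{j>i}\|H_iu_j\|^2$. The martingale property and $b\le N\le\nu/32$ give

$$
\mathbb E_{i-1}Z_i\le Z_{i-1}-\Big(1-\frac{16b}\nu\Big)\|H_{i-1}u_i\|^2\le Z_{i-1}-\frac12\|H_{i-1}u_i\|^2 .
$$

Therefore $\mathbb E_0\sum_i\|H_{i-1}u_i\|^2\le2Z_0\le2\nu\psi_0$. Now use (13) with $x=e$. Before stopping, its last factor is at most $40$, and $\psi_0\le40$. The batch thus contributes at most $32\cdot40^2$.

Martingale increments are orthogonal, so the stopped value satisfies $\mathbb E\|He-e\|^2\le32\cdot40^2(2T+1)$. Markov's inequality at level $1/20$ completes the proof. ∎

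**Completion of the proof.** Choose $\gamma$ so that $\Theta:=(1-\gamma^2)^{-1}=8C_2T$. Identity (12) with $P=0$ gives

$$\|z^*\|^2=\Theta(1+2\operatorname{Re}Y),\qquad Y=\sum_{j\ge1}\gamma^je^*O^je .$$

The terms of $Y$ are orthogonal in $L^2$, by the phase invariance of $O$. We use the formula $\mathbb E|\operatorname{tr}O^j|^2=\min(j,\nu)$ of Diaconis and Evans (2001). Invariance under conjugation gives

$$\mathbb E|e^*O^je|^2=\frac{\mathbb E|\operatorname{tr}O^j|^2+\nu}{\nu(\nu+1)}\le\frac2\nu.$$

Hence $\mathbb E|Y|^2\le2\Theta/\nu\le1/160$ when $C_1$ is large. Together with Claim 3, this shows that, with probability at least $4/5$,

$$\Theta/2\le\|z^*\|^2\le3\Theta/2\quad\text{and}\quad\|He\|\le\|z^*\|/2. \tag{14}$$

Let $z$ be the output and $r=(I-\gamma O)z-e$ its residual. At the end $z\in V$, so $z-He=Hr$. Also $z-z^*=H_\infty r$. Both $H$ and $H_\infty$ have norm at most $(1-\gamma)^{-1}\le2\Theta$. On the event (14),

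$$\tfrac12\|z^*\|\le\|z^*-He\|\le4\Theta\|r\|,$$

and therefore $\|r\|^2\ge1/(128\Theta)$.

Finally, put $s=(3\nu\Theta)^{-1/2}$, $X_0=(I-\gamma O)/2$ and $y_0=se/2$. Then $\|X_0\|\le1$. On the event (14), the solution $sz^*$, viewed in $\mathbb R^q$, has $\ell_1$ norm at most $s\sqrt{2\nu}\,\|z^*\|\le1$. Apply the residual bound to the output divided by $s$. This gives

$$\|X_0z-y_0\|^2\ge\frac{s^2}{512\,\Theta}=\frac1{1536\,\nu\Theta^2}\ge\frac{c_1}{NT^2}.\qquad∎$$
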